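# Self-Distillation with the Cross-Entropy Loss Is Not Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-distillation (SD), a student is fit to a mixture of the given labels and the predictions of a teacher with the same architecture, with weight $\xi\in(0,1]$ on the teacher. With the squared loss, the student is a ridge estimator with a modified penalty, and SD is often described as a form of regularization. We ask whether this holds for the cross-entropy loss, allowing any penalty that does not depend on the labels. For binary logistic regression, it holds if and only if every two feature vectors are parallel or orthogonal. For softmax regression with three or more classes and a bias term, it never holds. The student can even go against its labels, which no regularized estimator does. We find the exact teacher confidence above which this is possible; it is $\frac12+\frac{\sqrt3}{4}\approx93.3\%$ for $\xi=1$. Finally, for every $\xi\in(0,1]$ we construct two halfspace learning problems with arbitrarily little label noise on which SD attains $100\%$ accuracy, while no regularizer averages more than $50\%+\epsilon$.

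## 1 Introduction

Self-distillation (SD) retrains a model on its own predictions (Hinton et al., 2015; Furlanello et al., 2018). A teacher is first fit to the given labels $y$. A student of the same architecture then minimizes the regularized per-sample loss
$$\xi\,\ell(y_T,y_S)+(1-\xi)\,\ell(y,y_S),$$
where $y_T$ and $y_S$ are the two models' predictions and $\xi$ is the imitation parameter. The usual explanation of its benefit is that SD is regularization. Mobahi et al. (2020) made this precise for the squared loss and named the cross-entropy loss as a direction for further work.

Das and Sanghavi (2023) compared SD with regularization directly. In linear regression with noisy labels, they showed that optimally tuned SD can beat optimally tuned $\ell_2$ regularization. They also found that the best $\xi$ can exceed 1, which they interpret as *anti-learning*, or going against the labels. Their winning student is, for $\xi\le1$, still a regularized estimator, with another quadratic penalty. This suggests two questions about the loss used in practice:

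*With the cross-entropy loss, can SD do something that no regularizer can? And does going against the labels really require $\xi>1$?*

We answer both for linear models on fixed features, the setting of Das and Sanghavi's theory and experiments. Throughout, $\xi\in(0,1]$.

**Contributions:**

**(a)** We determine when SD is regularization. The penalty may be nonconvex or discontinuous and may depend on all the features.

- Among canonical losses, only the squared loss makes SD regularization on every training set (Proposition 1).
- For binary logistic regression, SD is regularization **if and only if** every two features are parallel or orthogonal (Theorem 1).
- For softmax regression with at least three classes and features in an open half-space, SD is **never** regularization (Theorem 2).

**(b)** We determine how far SD can be from regularization in the binary case. If the teacher's logits are at most $B$ in absolute value, the answer is governed by
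$$\beta(\xi,B):=\frac{1-\sqrt{1-\xi}}{2}\,\cosh\frac B2. \tag{1}$$

- The student can go against its labels **if and only if** $\beta>1$. For $\beta<1$, we give the sharp bound on the asymmetry of label influences (Theorem 3).
- Whenever $\beta>1$, there is a pair of noisy learning problems on which SD **beats every regularizer** in population accuracy, by $100\%$ to $50\%+\epsilon$ (Theorem 4).

## 2 Related Work

For the squared loss, Mobahi et al. (2020) and Borup and Andersen (2021) describe the regularization that SD induces. Pareek et al. (2024), Dang et al. (2026a) and Lecoiu et al. (2026) quantify its gains over ridge regression and other spectral methods. In all these works, the student with given hyperparameters is a spectral filter.

For the cross-entropy loss, Das and Sanghavi (2023), Jeong and Chung (2025), Takanami et al. (2025) and Dang et al. (2026b) compare students with teachers in specific data models. To our knowledge, no earlier work decides whether the student is a regularized estimator or separates it from all regularizers. Yuan et al. (2020) view distillation as learned label smoothing, but that penalty depends on the teacher and hence on the labels.

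Our starting test is classical. The labels enter the loss through one linear statistic (Patrini et al., 2016), so a regularized estimator is a cyclically monotone function of that statistic (Rockafellar, 1966) and has a symmetric Jacobian. Reehorst and Schniter (2019) apply the symmetry test to image denoisers. Dauber et al. (2020) and Vardi and Shamir (2021) show by other means that regularizers cannot explain the implicit bias of gradient methods. Our small examples are in the spirit of Long and Servedio (2010).

## 3 Regularization and the Squared Loss

**Setting:** A training set consists of nonzero features $\phi_1,\dots,\phi_n$ spanning $\mathbb R^d$, weights $m_i>0$ summing to 1, and labels $y_i$. The loss of the logit $z$ is
$$\ell(y,z)=a(z)-yz,$$
where $a\in C^2$ and $a''>0$. The prediction is $a'(z)$, and labels lie in the closure of the range of $a'$. The squared loss has $a(z)=z^2/2$. The cross-entropy loss has $a(z)=\log(1+e^z)$, so that $a'=\sigma$ is the sigmoid. A soft label $y_i\in[0,1]$ is the frequency of label 1 at $\phi_i$, so it describes noisy hard labels at a repeated feature.

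The training loss is $L(\theta;y)=A(\theta)-\langle b,\theta\rangle$, where
$$A(\theta)=\sum_i m_i\,a(\langle\theta,\phi_i\rangle),\qquad b=\sum_i m_iy_i\phi_i .$$
We write $G=\nabla A$, $H=\nabla^2A$ and $\kappa=1-\xi\in[0,1)$.

**Teacher Model:** For $\lambda>0$, the teacher $u$ minimizes $L(\theta;y)+\frac\lambda2\|\theta\|^2$. Hence
$$G(u)+\lambda u=b. \tag{2}$$

**Student Model:** The student $v$ minimizes the same objective with labels $\xi a'(\langle u,\phi_i\rangle)+(1-\xi)y_i$. Hence
$$G(v)+\lambda v=b-\xi\lambda u=G(u)+\kappa\lambda u. \tag{3}$$

These equations define $u$ and $v$ for every $b\in\mathbb R^d$. Differentiating them gives
$$J:=\frac{\partial v}{\partial b}=\big(H(v)+\lambda I\big)^{-1}\Big(I-\xi\lambda\big(H(u)+\lambda I\big)^{-1}\Big). \tag{4}$$

The logits depend on the weights, features and $\lambda$ only through the numbers $m_j\langle\phi_i,\phi_j\rangle/\lambda$. In examples we may therefore take $\lambda=1$ and arbitrary positive weights. Normalizing the weights and rescaling the features then gives any prescribed $\lambda$.

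**Definition 1.** SD *is regularization* on a set $\mathcal Y$ of label vectors if there is a function $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that the student minimizes $L(\cdot\,;y)+R$ for every $y\in\mathcal Y$.

The penalty may depend on the features, the weights, $\lambda$ and $\xi$. It may not depend on the labels, since otherwise every estimator would qualify.

**Lemma 1 (The Cycle Test).**

**(i)** *If SD is regularization on $\mathcal Y$, then for any $y^1,\dots,y^k\in\mathcal Y$, with indices modulo $k$,*
$$\sum_{t=1}^k\langle v^t,\,b^{t+1}-b^t\rangle\le0. \tag{5}$$

**(ii)** *If $H(u)$ and $H(v)$ do not commute at an interior label vector $y$, then every neighborhood of $y$ contains a cycle that violates (5).*

**(iii)** *If $H(u)$ and $H(v)$ commute for every $b\in\mathbb R^d$, then SD is regularization on all label vectors.*

Part (i) holds for the minimizers of any regularized objective. For $k=2$ it says
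$$\langle v-v',\,b-b'\rangle=\sum_i m_i(y_i-y_i')(z_i-z_i')\ge0, \tag{6}$$
where $z_i=\langle v,\phi_i\rangle$. In particular, raising a label never lowers a regularized model's prediction at that point. We say that the student *goes against its labels* when (6) fails.

**Proposition 1 (Only the Squared Loss).** *Fix $\lambda>0$ and $\xi\in(0,1]$. SD is regularization on all label vectors of every training set if and only if $a$ is quadratic.*

Lemma 1 and Proposition 1 are proved in Appendix A.

**Remark 1.** For the squared loss, $H$ is constant and the penalty is
$$R(\theta)=\tfrac\lambda2\,\theta^\top\big((1+\xi)H+\lambda I\big)(H+\kappa\lambda I)^{-1}\theta .$$
This direction of Proposition 1 is essentially due to Mobahi et al. (2020). With this loss, going against the labels does require $\xi>1$.

## 4 Logistic and Softmax Regression

From now on, $\ell$ is the cross-entropy loss.

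### 4.1 When Is Self-Distillation Regularization?

**Theorem 1 (Two Classes).** *Let $\lambda>0$ and $\xi\in(0,1]$.*

**(i)** *If every two features are parallel or orthogonal, SD is regularization on $[0,1]^n$.*

**(ii)** *Otherwise, SD is not regularization on any nonempty open set of label vectors. Moreover, if each point is repeated $N$ times and $N$ is large enough, SD is not regularization on the set of hard labelings.*

For $C$ classes, the parameter is $\theta=(\theta_1,\dots,\theta_C)$ and each $y_i$ is a probability vector. We have $A(\theta)=\sum_i m_i\log\sum_k e^{\langle\theta_k,\phi_i\rangle}$ and $b=\sum_i m_i\,y_i\otimes\phi_i$. Equations (2)–(4) and Definition 1 are unchanged.

**Theorem 2 (Three or More Classes).** *Let $C\ge3$, $\lambda>0$ and $\xi\in(0,1]$. Suppose that some $x$ satisfies $\langle x,\phi_i\rangle>0$ for all $i$. Then the conclusions of Theorem 1(ii) hold.*

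**Discussion:** The equicorrelated features analyzed by Das and Sanghavi (2023) fall under Theorem 1(ii). The hypothesis of Theorem 2 holds when the features include a bias coordinate or are nonnegative, so it covers standard linear probing.

The proofs are in Appendix B. The **key steps** are as follows.

**Step 1.** By Lemma 1, the question is whether the teacher's and student's Hessians commute. If they commute on an open set of labels, analyticity makes them commute for every teacher $u$, including teachers that no label vector produces.

**Step 2.** We send $u$ to infinity along a hyperplane on which one training point is undecided. All points not parallel to it saturate, and $H(u)$ tends to a matrix of rank one.

**Step 3.** For $\xi<1$, the student saturates at a slower exponential rate, and the leading term of the commutator cannot cancel. For $\xi=1$, the student stays bounded, and commutation forces it to move along a straight line. We show that this is impossible.

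### 4.2 When Does the Student Go Against Its Labels?

We return to two classes. Call a label vector *$B$-moderate* if the teacher's logits on all training points lie in $[-B,B]$, that is, if its confidence never exceeds $\sigma(B)$. Define the influence of label $j$ on the student's $i$th logit by
$$\mathcal I_{ij}:=\frac1{m_j}\frac{\partial z_i}{\partial y_j}=\phi_i^\top J\phi_j .$$
If SD were regularization, this matrix would be symmetric.

**Theorem 3 (Sharp Confidence Threshold).** *Let $\lambda>0$, $\xi\in(0,1]$ and $B>0$, and let $\beta=\beta(\xi,B)$ be given by (1).*

**(i)** *If $\beta\le1$, then (6) holds for any two $B$-moderate label vectors on any training set.*

**(ii)** *If $\beta>1$, then for every $\epsilon>0$ there is a training set in $\mathbb R^4$ with a point of weight at least $1-\epsilon$, all other points having label 1, with the following property. Whichever hard label that point is given, the label vector is $B$-moderate and the teacher reproduces every label, but the student predicts the opposite label at that point.*

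**(iii)** *If $\beta<1$, then at every $B$-moderate label vector,*
$$|\mathcal I_{ij}-\mathcal I_{ji}|\le\frac{2\beta}{\sqrt{1-\beta^2}}\sqrt{\mathcal I_{ii}\mathcal I_{jj}}\qquad\text{for all }i,j,$$
*and the constant cannot be reduced.*

The proof is in Appendix C.

**Remark 2 (Anti-Learning with $\xi\le1$).** The critical confidence is
$$\tfrac12+\tfrac12\sqrt{1-\tfrac14\big(1-\sqrt{1-\xi}\big)^2}.$$
It is about $93.3\%$ for $\xi=1$, $97.0\%$ for $\xi=0.9$ and $99.5\%$ for $\xi=0.5$. It is below $100\%$ for every $\xi>0$. So the student can go against its labels even when all its targets are convex combinations of the labels and the predictions of a perfectly accurate teacher.

### 4.3 Can Self-Distillation Beat Every Regularizer?

The same effect can remove label noise. A *regularized learner* receives $n$ labeled samples and returns a minimizer of the empirical cross-entropy plus a penalty $R_n$ as in Definition 1. The penalty may depend on $n$, on the unlabeled sample and on the family of problems to be solved. A model predicts 1 when its logit is positive, and accuracy is measured on the population against the true labels.

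**Theorem 4 (Separation from All Regularizers).** *Let $\lambda>0$, $\xi\in(0,1]$, $\beta(\xi,B)>1$ and $\epsilon>0$. There are two learning problems $\mathcal D_+$ and $\mathcal D_-$ with the same finitely supported feature distribution on $\mathbb R^4$. In each, the true labels are given by a halfspace, and each observed label is flipped independently with a feature-dependent probability of at most $\epsilon$. The following hold.*

**(i)** *On both problems, with probability tending to 1 as $n\to\infty$, the sample is $B$-moderate and the student has accuracy $100\%$.*

**(ii)** *For every regularized learner, the expected accuracy averaged over the two problems is at most $\frac12+\epsilon+o(1)$.*

**(iii)** *Trained on the population, $\ell_2$-regularized logistic regression has accuracy at most $\epsilon$ on both problems, for every positive regularization parameter.*

The proof is in Appendix D. The noise is bounded in the sense of Massart and Nédélec (2006).

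**Remark 3 (Scope and Sharpness).** The proof of (ii) uses only the monotonicity (6). It therefore also covers label smoothing, the squared loss with any penalty, and SD with the squared loss and $\xi\in(0,1]$.

The condition $\beta>1$ is needed for a two-problem separation at the population level. If $\beta\le1$, Theorem 3(i) gives a number $c$ with $\langle b,v'-v\rangle\le c\le\langle b',v'-v\rangle$ for any two $B$-moderate label vectors. Take $A+R$ equal to $0$ at $v$, to $c$ at $v'$, and to $+\infty$ elsewhere. This penalty reproduces both students.

## 5 Conclusion

The identification of SD with regularization is special to the squared loss. With the cross-entropy loss, it fails for all but degenerate features. Above an explicit confidence level, the student can go against its labels, and this can make it much worse than its teacher or much better than every regularized model.

Our results have limitations. They concern one round of SD on fixed features. Theorems 1 and 2 apply to general training sets, but the examples in Theorems 3 and 4 are constructed and have very small margins, and we have not measured these effects on real data. Theorem 4 uses feature-dependent noise, and its part (ii) does not cover penalties selected using the labels. A multi-class version of the threshold (1) remains open.

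# Appendix

**Contents**

- **Appendix A:** Proofs of Lemma 1 and Proposition 1
- **Appendix B:** Proofs of Theorems 1 and 2
- **Appendix C:** Proof of Theorem 3
- **Appendix D:** Proof of Theorem 4

## A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* (i) Let $\Psi=A+R$, which is finite at every minimizer. Optimality of $v^{t+1}$ gives
$$\Psi(v^{t+1})-\Psi(v^t)\le\langle b^{t+1},v^{t+1}-v^t\rangle .$$
Summing around the cycle gives (5).

(ii) Both factors in (4) are symmetric. So $J$ is symmetric exactly when they commute, which, since $\xi\neq0$, happens exactly when $H(u)$ and $H(v)$ commute. The map $y\mapsto b$ is linear and onto, hence open. If $J$ is not symmetric at $b$, Green's theorem gives arbitrarily small oriented circles around $b$ with $\oint\langle v,db\rangle>0$. A fine Riemann sum of this integral violates (5).

(iii) The factors in (4) commute and are positive semidefinite, so $J$ is symmetric and positive semidefinite everywhere. Hence $v=\nabla\Phi(b)$ for a convex function $\Phi$. By Fenchel's inequality, $v$ minimizes $\Phi^*(\theta)-\langle b,\theta\rangle$. Take $R=\Phi^*-A$. ∎

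*Proof of Proposition 1.* If $a$ is quadratic, then $H$ is constant and Lemma 1(iii) applies.

For the converse, take two unit features that are neither parallel nor orthogonal, each of weight $s$, with interior labels. Let $u_i$ and $v_i$ denote the teacher's and student's logits. The commutator of the Hessians is
$$s^2\big(a''(u_1)a''(v_2)-a''(u_2)a''(v_1)\big)\,\big[\phi_1\phi_1^\top,\phi_2\phi_2^\top\big].$$
The matrix on the right is nonzero, so Lemma 1 gives $a''(u_1)a''(v_2)=a''(u_2)a''(v_1)$. By continuity, this identity also holds for orthogonal features, where the two coordinates decouple.

In the orthogonal case, take $y_2=a'(0)$, so that $u_2=v_2=0$. Fix $t\ne0$. For large $s$, the label $y_1=a'(t)+\lambda t/s$ is admissible and gives $u_1=t$. The student's logit $t_s$ solves
$$s\big(a'(t)-a'(t_s)\big)=\lambda(t_s-\kappa t). \tag{7}$$
It lies strictly between $\kappa t$ and $t$, is continuous in $s$, and tends to $t$. Since $a''(t_s)=a''(t)$, the function $a''$ is constant on an interval extending from $t$ toward $0$. A continuous function with this property at every $t\neq0$ is constant. ∎

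## B Proofs of Theorems 1 and 2

### B.1 Step 1 in Detail

By (3), $v$ is a function of $u$. Consider the condition
$$H(u)H(v)=H(v)H(u)\quad\text{for every }u. \tag{8}$$

The map $G+\lambda I$ is an analytic diffeomorphism, so the commutator is analytic in $b$. If (8) fails, the commutator is nonzero for almost every $b$, and hence for almost every $y$. By Lemma 1(ii), every nonempty open set of labels then contains a cycle that violates (5).

The violation is strict, so it survives rounding the labels to multiples of $1/N$ for all large $N$. These rounded labels are realized by hard labelings of the repeated training set. Thus the negative conclusions of both theorems follow once (8) is refuted.

For softmax, this argument takes place in $\mathcal V=\{\theta:\sum_k\theta_k=0\}$. As the labels vary, $u$ and $v$ lie in $\mathcal V$, and $b$ fills a set with nonempty interior in a translate of $\mathcal V$. The Hessians preserve $\mathcal V$ and vanish on $\mathcal V^\perp$. Adding $u'\in\mathcal V^\perp$ to $u$ adds $\kappa u'$ to $v$ and changes neither Hessian. So (8) on $\mathcal V$ is equivalent to (8) on the whole space.

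### B.2 Step 2 in Detail

For a unit vector $e$, put $\Pi=I-ee^\top$ and $r(\theta)=\Pi H(\theta)e$.

**Lemma 2 (Teachers at Infinity).** *Assume (8), and let $w\perp e$. Suppose there are a vector $\gamma$ and a bounded smooth function $\Gamma$ with $\Gamma'>0$ such that, as $M\to\infty$ and uniformly for bounded $\zeta$,*
$$G(Mw+\zeta)\to\gamma+\Gamma(\langle\zeta,e\rangle)\,e,\qquad H(Mw+\zeta)\to\Gamma'(\langle\zeta,e\rangle)\,ee^\top .$$

**(a)** *If $0<\kappa<1$, then for every $\tau\in\mathbb R$ there are $t\in\mathbb R$ and $\zeta_M\to\tau e$ such that*
$$\|r(\kappa Mw+\zeta_M)\|=O\big(\|r(Mw+te)\|\big).$$

**(b)** *If $\kappa=0$, there is $v_w\perp e$ such that*
$$\Pi G(v_w+\tau e)+\lambda v_w=\Pi\gamma\qquad\text{for all }\tau\in\mathbb R. \tag{9}$$

*Proof.* (a) Choose $t$ with $\kappa\lambda t+\Gamma(t)=\lambda\tau+\Gamma(\tau)$, and let $u=Mw+te$. Since $G$ is bounded, (3) gives $v=\kappa Mw+\zeta_M$ with $\zeta_M$ bounded. Every limit point $\zeta$ of $\zeta_M$ satisfies
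$$\lambda\zeta+\Gamma(\langle\zeta,e\rangle)e=\big(\kappa\lambda t+\Gamma(t)\big)e,$$
so $\zeta=\tau e$.

Put $\alpha=e^\top He$ and $D=\Pi H\Pi$. Applying (8) to $e$ and projecting by $\Pi$ gives
$$\big(\alpha(u)I-D(u)\big)\,r(v)=\big(\alpha(v)I-D(v)\big)\,r(u).$$
The matrix on the left tends to $\Gamma'(t)I$ and the one on the right is bounded. This proves (a).

(b) For $u=Mw+te$, the student converges to $v(t)=(G+\lambda I)^{-1}(\gamma+\Gamma(t)e)$. In the limit, (8) says that $H(v(t))$ commutes with $ee^\top$, so $e$ is one of its eigenvectors. Hence
$$v'(t)=\Gamma'(t)\big(H(v(t))+\lambda I\big)^{-1}e$$
is a positive multiple of $e$. So $v(t)=v_w+\tau e$, where $v_w\perp e$ is fixed and $\tau$ ranges over an open interval. Equation (9) holds on this interval, and by analyticity it holds for all $\tau$. ∎

### B.3 Step 3 for Theorem 1

If every two features are parallel or orthogonal, all Hessians are diagonal in one orthonormal basis. Lemma 1(iii) then proves part (i).

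For part (ii), suppose $\phi_1$ and $\phi_2$ are neither parallel nor orthogonal, and assume (8). Let $e=\phi_1/\|\phi_1\|$ and write $\phi_j=c_je+\psi_j$ with $\psi_j\perp e$. Define
$$\mathcal P=\{j:\psi_j=0\},\qquad\mathcal N=\{j:\psi_j\ne0,\ c_j\ne0\}.$$
Then $1\in\mathcal P$ and $2\in\mathcal N$.

Call $w\perp e$ *generic* if $\langle w,\psi_j\rangle\ne0$ for all $j\notin\mathcal P$, and $|\langle w,\psi_j\rangle|=|\langle w,\psi_k\rangle|$ only when $\psi_j=\pm\psi_k$. Generic vectors are dense in $e^\perp$. Each satisfies the hypothesis of Lemma 2 with
$$\Gamma(t)=\sum_{j\in\mathcal P}m_jc_j\,\sigma(c_jt),\qquad\gamma_w=\sum_{j:\,\langle w,\psi_j\rangle>0}m_j\phi_j .$$

**Case 1: $0<\kappa<1$.** Fix a generic $w$. We have
$$r(\theta)=\sum_{j\in\mathcal N}m_j\,\sigma'(\langle\theta,\phi_j\rangle)\,c_j\psi_j .$$
This is unchanged when $\phi_j$ is replaced by $-\phi_j$, so we may assume $\langle w,\psi_j\rangle>0$ on $\mathcal N$. Let $\omega$ be the smallest of these numbers, and let $\mathcal N_0$ be the set where it is attained. By genericity, all $j\in\mathcal N_0$ have the same $\psi_j=\psi\neq0$.

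Since $\sigma'(z)\sim e^{-z}$ as $z\to\infty$, we get $r(Mw+te)=O(e^{-M\omega})$ and
$$e^{\kappa M\omega}\,r(\kappa Mw+\zeta_M)\to\psi\sum_{j\in\mathcal N_0}m_jc_je^{-c_j\tau}.$$
As $\kappa<1$, Lemma 2(a) forces this sum to vanish for every $\tau$. But its derivative in $\tau$ is $-\sum_{j\in\mathcal N_0}m_jc_j^2e^{-c_j\tau}<0$, a contradiction.

**Case 2: $\kappa=0$.** Fix a generic $w$ and put $p_j=\langle v_w,\psi_j\rangle$. The inner product of (9) with $v_w$ shows that
$$f(\tau)=\sum_{j\in\mathcal N}m_jp_j\big(\sigma(p_j+c_j\tau)-\tfrac12\big)$$
is constant, because the terms outside $\mathcal N$ do not depend on $\tau$. Its limits at $+\infty$ and $-\infty$ are opposite, so $f\equiv0$. Every term of $f(0)$ is nonnegative and vanishes only if $p_j=0$. Therefore
$$\langle v_w,\psi_2\rangle=0\qquad\text{for every generic }w. \tag{10}$$

Now choose generic $w$ and $w'$ such that $\langle w,\psi_j\rangle$ and $\langle w',\psi_j\rangle$ have opposite signs exactly when $\psi_j$ is a nonzero multiple of $\psi_2$. Such a pair exists on the two sides of a general point of $\psi_2^\perp\cap e^\perp$. Then
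$$\Pi(\gamma_w-\gamma_{w'})=\sum_{j:\,\psi_j\parallel\psi_2}m_j\operatorname{sgn}\langle w,\psi_j\rangle\,\psi_j=c\,\psi_2 .$$
Here $c\ne0$, because the sum has positive inner product with $w$. Subtracting the two instances of (9) at $\tau=0$ gives
$$\Pi\big(G(v_w)-G(v_{w'})\big)+\lambda(v_w-v_{w'})=c\,\psi_2 .$$
Take the inner product with $v_w-v_{w'}\in e^\perp$. By convexity of $A$ and (10), we get $\lambda\|v_w-v_{w'}\|^2\le0$. Hence $v_w=v_{w'}$ and $c=0$, a contradiction. ∎

### B.4 Step 3 for Theorem 2

Assume (8). Let $\hat\phi=\phi_1/\|\phi_1\|$ and $c_j=\langle\phi_j,\hat\phi\rangle$. Let $\mathcal P$ index the features parallel to $\phi_1$. The half-space hypothesis gives $c_j>0$ on $\mathcal P$.

Choose $w_0\perp\hat\phi$ with $\langle w_0,\phi_j\rangle\ne0$ for all $j\notin\mathcal P$. Scale $x$ down so that
$$\omega:=\min_{k\in\mathcal P}\langle x,\phi_k\rangle<|\langle w_0,\phi_j\rangle|\qquad\text{for all }j\notin\mathcal P .$$
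Set
$$w=(w_0,-w_0,-x,\dots,-x),\qquad e=\tfrac1{\sqrt2}(\hat\phi,-\hat\phi,0,\dots,0).$$

Consider the logits of $Mw+\zeta$ for bounded $\zeta$.

- At $j\notin\mathcal P$, one of classes 1 and 2 leads all others by at least $M|\langle w_0,\phi_j\rangle|-O(1)$.
- At $j\in\mathcal P$, classes 1 and 2 lead the rest by $M\langle x,\phi_j\rangle+O(1)$, and they differ from each other by $\sqrt2c_j\langle\zeta,e\rangle$.

So Lemma 2 applies with $\Gamma(t)=\sum_{j\in\mathcal P}\sqrt2\,m_jc_j\,\sigma(\sqrt2c_jt)$. Also, $H(Mw+te)$ is a multiple of $ee^\top$ up to $O(e^{-M\omega})$, so $r(Mw+te)=O(e^{-M\omega})$. Write $q_{jk}$ for the probability of class $k$ at point $j$.

**Case 1: $0<\kappa<1$.** The third block of $r(\theta)$ is
$$-\frac1{\sqrt2}\sum_jm_jc_j\,q_{j3}\,(q_{j1}-q_{j2})\,\phi_j .$$
Evaluate it at $\kappa Mw+\zeta_M$ with $\tau=1$, and multiply by $e^{\kappa M\omega}$. The terms with $j\in\mathcal P$ and $\langle x,\phi_j\rangle=\omega$ converge to negative multiples of $\hat\phi$. All other terms tend to zero. The limit is therefore nonzero, which contradicts Lemma 2(a).

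**Case 2: $\kappa=0$.** Take the inner product of the third block of (9) with $x$. It shows that
$$\sum_jm_j\,q_{j3}(v_w+\tau e)\,\langle x,\phi_j\rangle$$
does not depend on $\tau$. The terms with $c_j=0$ are constant. The others, which include $j=1$, are positive and tend to zero as $\tau\to\infty$. This is a contradiction. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds

**Lemma 3.** *Let $T\succ0$ and $0\preceq S\preceq\rho T$ be real symmetric matrices. Put*
$$K=(I+S)^{-1}\big(I-\xi(I+T)^{-1}\big),\qquad\beta=\tfrac12(1-\sqrt\kappa)\sqrt\rho .$$
*For every nonzero complex vector $x$, there is $c>0$ with $|x^*Kx-c|\le\beta c$.*

*Proof.* Let $p=(I+S)^{-1}x$ and $w=(I+T)^{-1}p$. Then
$$x^*Kx=(p-\xi w)^*(p+Sp)=E+F-\xi\,w^*Sp,$$
where $E=w^*(T+\kappa I)(T+I)w>0$ and $F=p^*Sp\geq0$.

The identity $(h+\kappa)(h+1)-(1+\sqrt\kappa)^2h=(h-\sqrt\kappa)^2$ gives $E\ge(1+\sqrt\kappa)^2\,w^*Tw$. Since $\xi=(1-\sqrt\kappa)(1+\sqrt\kappa)$,
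$$\xi^2\,w^*Sw\le\xi^2\rho\;w^*Tw\le4\beta^2E .$$
By Cauchy–Schwarz, $|\xi\,w^*Sp|\le2\beta\sqrt{EF}\le\beta(E+F)$. Take $c=E+F$. ∎

*Proof of Theorem 3(i).* Let $\Delta$ denote differences between the two label vectors. Then $\Delta G(u)=\bar H_T\Delta u$ and $\Delta G(v)=\bar H_S\Delta v$, where both matrices have the form $\sum_im_id_i\phi_i\phi_i^\top$ and $d_i$ is a secant slope of $\sigma$.

The teacher's slopes are at least $\sigma'(B)=1/(4\cosh^2(B/2))$, and the student's are at most $1/4$. Hence $\bar H_S\preceq\rho\bar H_T$ with $\rho=\cosh^2(B/2)$.

By (2) and (3), $\Delta v=\lambda^{-1}K\Delta b$, where $K$ is as in Lemma 3 with $S=\bar H_S/\lambda$ and $T=\bar H_T/\lambda$. For $\beta\le1$, the lemma gives $\langle\Delta v,\Delta b\rangle\ge0$. ∎

*Proof of the inequality in Theorem 3(iii).* Apply Lemma 3 with $S=H(v)/\lambda$, $T=H(u)/\lambda$ and the same $\rho$. For $\beta<1$, the disc in the lemma lies in the sector
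$$|\operatorname{Im}|\le\frac{\beta}{\sqrt{1-\beta^2}}\operatorname{Re}.$$
For $x=s\phi_i+\mathrm{i}\,s^{-1}\phi_j$ with $s>0$, the number $x^*Jx$ has real part $s^2\mathcal I_{ii}+s^{-2}\mathcal I_{jj}$ and imaginary part $\mathcal I_{ij}-\mathcal I_{ji}$. Minimizing over $s$ gives the inequality. ∎

### C.2 An Extremal Training Set

For a real $2\times2$ matrix $K$ with positive determinant, define
$$\operatorname{sk}(K)=\frac{|K_{12}-K_{21}|}{2\sqrt{\det K}} .$$
This quantity is unchanged by $K\mapsto U^\top KU$ for invertible $U$. The symmetric part of $K$ has determinant $(1-\operatorname{sk}(K)^2)\det K$.

Below, $\lambda=1$, and *the reflection* is the map $(\chi,\psi)\mapsto(\chi,-\psi)$ on $\mathbb R^2\times\mathbb R^2$.

**Lemma 4.** *For every $\beta'<\beta(\xi,B)$, there is a reflection-symmetric training set in $\mathbb R^2\times\mathbb R^2$ that contains $(e_1,0)$ and has all labels equal to 1, such that:*

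- *$u,v\in\mathbb R^2\times\{0\}$;*
- *all teacher logits lie in $(0,B)$, and all student logits are positive;*
- *$J$ is block diagonal, and its second block $J_2$ satisfies $\operatorname{sk}(J_2)>\beta'$.*

*Proof.* **Anchors.** Start in $\mathbb R^2$ with the points $e_1$ and $e_2$, of weights $s_1$ and $s_2$. The coordinates decouple. At weight $s$, the teacher's logit $t=s(1-\sigma(t))$ lies in $(0,s)$. By (7), the student's logit $t'$ satisfies
$$0<t'/t-\kappa\le s/4 .$$
Choose $s_1<B$, and then $s_2<B$ so small that the two ratios $t'/t$ differ. The resulting teacher $u_0$ and student $v_0$ are linearly independent.

**Probes.** By this independence, for any $\eta\in(0,B)$ and $Z>0$ there are $\chi_1,\chi_2\in\mathbb R^2$ with
$$\langle u_0,\chi_1\rangle=B-\eta,\quad\langle v_0,\chi_1\rangle=\eta,\qquad\langle u_0,\chi_2\rangle=B/2,\quad\langle v_0,\chi_2\rangle=Z .$$
For $h,k_1,k_2>0$, let $p=(\sqrt h,k_1)$ and $q=(0,k_2)$, and put
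$$\psi_1=\frac{p}{\sqrt{\sigma'(B-\eta)}},\qquad\psi_2=\frac{q}{\sqrt{\sigma'(B/2)}} .$$
The training set consists of the anchors $(e_1,0)$ and $(e_2,0)$, together with the four points $(\chi_l,\pm\psi_l/\sqrt\mu)$ for $l=1,2$, each of weight $\mu/2$.

By symmetry and uniqueness of minimizers, $u$ and $v$ lie in the first factor, and both Hessians are block diagonal. In the first factor, the probes act as points $\chi_l$ of weight $\mu$. So $(u,v)\to(u_0,v_0)$ as $\mu\to0$, and the conditions on the logits hold for small $\mu$. The second blocks of $H(u)$ and $H(v)$ converge to
$$T=pp^\top+qq^\top,\qquad S=\rho_1pp^\top+\rho_2qq^\top,$$
where $\rho_1=\sigma'(\eta)/\sigma'(B-\eta)$ and $\rho_2=\sigma'(Z)/\sigma'(B/2)$.

**Limits.** Let $Q=I-\xi(I+T)^{-1}$. Then $J_2\to(I+S)^{-1}Q$, which has the same value of $\operatorname{sk}$ as $Q(I+S)$. We now take three limits in turn.

1. Let $\eta\to0$ and $Z\to\infty$. Then $S\to\rho\,pp^\top$ with $\rho=\cosh^2(B/2)$.
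2. Let $k_2\to\infty$. Then $Q\to\operatorname{diag}(g,1)$ with $g=(h+\kappa)/(h+1)$.
3. Let $k_1\to\infty$.

After the second limit,
$$\operatorname{sk}^2=\frac{(1-g)^2\rho^2h\,k_1^2}{4g\big(1+\rho(h+k_1^2)\big)},$$
and in the third limit this tends to
$$\frac{\rho\,\xi^2h}{4(h+1)(h+\kappa)} .$$
The supremum over $h>0$ is $\rho(1-\sqrt\kappa)^2/4=\beta(\xi,B)^2$. It is attained at $h=\sqrt\kappa$ if $\kappa>0$, and approached as $h\to0$ if $\kappa=0$. Choosing $h$, $k_1$, $k_2$, $(\eta,Z)$ and $\mu$, in this order, proves the lemma. ∎

### C.3 Lower Bounds

*Proof of Theorem 3(ii).* Apply Lemma 4 with $\beta'=1$. The symmetric part of $J_2$ has negative determinant, so there is $x_0=(0,\psi_0)$ with
$$x_0^\top Jx_0<0. \tag{11}$$

Add the point $\tau x_0$ with label $(1+s)/2$, where $s=\pm1$. Give it a weight $W$ that is at least a $1-\epsilon$ fraction of the total. For small $\tau>0$, its effect on (2) and (3) is to add $sW\tau x_0/2+O(\tau^2)$ to $b$. Initially $\langle u,x_0\rangle=\langle v,x_0\rangle=0$, so afterwards
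$$\langle u,x_0\rangle=\frac{sW\tau}2\,x_0^\top\big(H(u)+I\big)^{-1}x_0+O(\tau^2),\qquad\langle v,x_0\rangle=\frac{sW\tau}2\,x_0^\top Jx_0+O(\tau^2),$$
with the matrices evaluated at $\tau=0$.

For small $\tau$, the teacher's logit at the new point has sign $s$ and the student's has sign $-s$. The strict inequalities on all other logits persist. ∎

*Proof of sharpness in Theorem 3(iii).* Take the training set of Lemma 4. Since $\beta<1$, Lemma 3 shows that the symmetric part of $J_2$ is positive definite. Choose $\psi$ and $\psi'$ orthonormal for it. Then
$$|\psi^\top J_2\psi'-\psi'^\top J_2\psi|=\frac{2\operatorname{sk}(J_2)}{\sqrt{1-\operatorname{sk}(J_2)^2}} .$$
Add the points $(0,\psi)$ and $(0,\psi')$ with label $\frac12$, and let their weights tend to zero. For these two points, $|\mathcal I_{ij}-\mathcal I_{ji}|/\sqrt{\mathcal I_{ii}\mathcal I_{jj}}$ tends to the value displayed above. Finally, let $\beta'\uparrow\beta$. ∎

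## D Proof of Theorem 4

**Construction.** Start from the training set of Lemma 4 with $\beta'=1$, and a vector $x_0=(0,\psi_0)$ satisfying (11). We make three changes.

1. Add two *carriers* $(e_1,\psi_0)$ and $(e_1,-\psi_0)$, each of weight $\nu$ and with true label 1. Fix $\nu$ so small that (11) and the conclusions of Lemma 4 persist.

2. In problem $\mathcal D_s$, for $s=\pm1$, flip the label of the carrier $(e_1,s\psi_0)$ with probability $\delta$. This is the only label noise. It changes $b$ by $-\nu\delta\,(e_1,s\psi_0)$. Since $J$ is block diagonal,
$$\langle v,x_0\rangle=-s\,\nu\delta\;x_0^\top Jx_0+O(\delta^2).$$
By (11), this has sign $s$ for small $\delta$. Fix such a $\delta\le\min(\epsilon,\frac12)$, small enough that the strict inequalities on the logits persist and $2C_0\sqrt\delta\le\epsilon$. Here $C_0$ is the absolute constant in (12) below.

3. Add the *bulk point* $\tau x_0$, with noiseless label $(1+s)/2$ and a fixed weight that is at least a $1-\epsilon$ fraction of the total. Let $\pi$ be the normalized weight of each carrier; it does not depend on $\tau$. Fix $0<\tau<\pi\delta$ so small that $\langle v,x_0\rangle$ still has sign $s$ and all the logit bounds persist.

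The normalized weights define the common feature distribution. Rescaling all the features to obtain the prescribed $\lambda$ does not affect the arguments below.

**Proof of (i).** In $\mathcal D_s$, the population student has a positive logit at every point other than the bulk point, and a logit of sign $s$ at the bulk point. So it classifies every point correctly, which also shows that the true labels are given by a halfspace. The population teacher's logits lie in $(-B,B)$.

A sample defines a weighted training set on the same finite support. Its weights and soft labels converge in probability to the population values, and $u$ and $v$ depend continuously on them. All the inequalities above are strict, so they hold with probability tending to 1.

**Proof of (ii).** Couple the two problems by using the same $n$ features, so that the learner uses the same penalty in both. Let $n_+$ and $n_-$ count the samples at the two carriers, and let $n_0$ count those at the bulk point. Given the features, the number of flipped labels in $\mathcal D_s$ is $F_s\sim\operatorname{Bin}(n_s,\delta)$.

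Let $X\sim\operatorname{Bin}(k,\delta)$. The law $\operatorname{Bin}(k+1,\delta)$ is the mixture of the laws of $X$ and $X+1$, with weights $1-\delta$ and $\delta$. By unimodality, the total variation distance between $X$ and $X+1$ is the largest atom of $X$. The standard bound on that atom, for $\delta\le\frac12$, gives
$$d_{\mathrm{TV}}\big(\operatorname{Bin}(k,\delta),\operatorname{Bin}(k+1,\delta)\big)=\delta\max_j\mathbb P(X=j)\le C_0\sqrt{\delta/k}. \tag{12}$$

We have $\mathbb E|n_+-n_-|\le\sqrt{2n\pi}$, and $\min(n_+,n_-)\ge n\pi/2$ with probability tending to 1. Summing (12) between $n_+$ and $n_-$, we can therefore couple the flips so that
$$\mathbb P(F_+\ne F_-)\le2C_0\sqrt\delta+o(1)\le\epsilon+o(1).$$

When $F_+=F_-=F$, the empirical label statistics satisfy
$$n\,(b^+-b^-)=-(2F-n_0\tau)\,x_0 .$$
Since $F_+/n\to\pi\delta>\tau$ in probability, $b^+-b^-$ is a negative multiple of $x_0$ with probability at least $1-\epsilon-o(1)$.

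On this event, the monotonicity (6) applied to the learner's two outputs gives
$$\langle\hat\theta^+,x_0\rangle\le\langle\hat\theta^-,x_0\rangle .$$
Classifying the bulk point correctly in both problems would require $\langle\hat\theta^+,x_0\rangle>0\ge\langle\hat\theta^-,x_0\rangle$. So one of the two outputs has accuracy at most $\epsilon$. The expected average accuracy is thus at most
$$\frac{1+\epsilon}2+\frac\epsilon2+o(1)=\frac12+\epsilon+o(1).$$

**Proof of (iii).** Fix any positive regularization parameter, and let $u^+$ and $u^-$ be the population minimizers. At the population level, $b^+-b^-$ is again a negative multiple of $x_0$, because $\tau<\pi\delta$. Strong convexity gives $\langle u^+-u^-,b^+-b^-\rangle>0$, so
$$\langle u^+,x_0\rangle<\langle u^-,x_0\rangle .$$

Since $\ell(1,-z)=\ell(0,z)$, the reflection exchanges the two population losses. Hence $\langle u^-,x_0\rangle=-\langle u^+,x_0\rangle$, and so $\langle u^+,x_0\rangle<0<\langle u^-,x_0\rangle$. Both models misclassify the bulk point. ∎
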